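# Gated Rank Lottery: Pure Jointly-DP Resource Allocation with Unbounded Utilities at Supply exp(Θ(1/√ε))

Claude

*Autonomous unpublished manuscript*

## Abstract

We study convex resource allocation with $n$ agents and $m$ resources under pure $\varepsilon$-joint differential privacy (JDP), when nothing is known about the size of the utilities. Existing algorithms assume a public utility bound. We show that without one, every billboard algorithm is within a factor $e^{2\varepsilon}$ of splitting the supply equally, up to its failure probability. Joint privacy itself, however, needs no such bound. We give an $\varepsilon$-JDP algorithm whose output is, with probability $1-\beta$, feasible and within a factor $1-\alpha$ of optimal. It requires supply $B\ge \exp(O(1/\sqrt\varepsilon))\,\mathrm{poly}(1/\alpha,1/\beta)+\widetilde O(m/(\alpha\varepsilon))$. We also prove that supply $\exp(\Omega(1/\sqrt\varepsilon))$ is necessary, even for one resource. More precisely, for scarce supply above a polynomial threshold, the best approximation ratio is $\Theta(\min\{1,\varepsilon\ln^2B\})$. The main construction is a random binary sequence with finitely many ones, whose first entry is almost always one and whose law barely changes when any entry is deleted.

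## 1 Introduction

A planner divides $m$ resources, each in supply $B$, among $n$ agents. Agent $i$ holds private data $z_i=(u_i,\boldsymbol a_i,\mathcal X_i)$, consisting of a utility function, a consumption function and a set of options. The planner wants to solve

$$\mathrm{OPT}:=\max\Big\{\mathsf F(\boldsymbol x):=\sum_{i=1}^n u_i(\boldsymbol x_i)\ :\ \sum_{i=1}^n\boldsymbol a_i(\boldsymbol x_i)\le B\mathbf 1,\ \ \boldsymbol x_i\in\mathcal X_i\Big\}.\tag{1}$$

Joint differential privacy asks that the allocations of all agents other than $i$, taken together, reveal little about $z_i$. The standard approach publishes private shadow prices on a billboard and lets each agent respond to them [HHR+14, HHRW16, HZ18, CC24].

Prices have units, so this approach needs to know the scale of the utilities. Chen and Chua [CC24] assume $u_i\le\bar u$, confine their prices to a simplex of radius $K=2\bar u/\gamma$ with $\gamma=B/n$, and observe that performance is sensitive to $K$. Yet the optimal allocation is unchanged when all utilities are multiplied by a constant, and no bound $\bar u$ is needed to compute it. This suggests three questions, which we study for pure privacy.

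1. Can a JDP algorithm approximate (1) with no bound on the utilities?
2. If so, how much supply does it need?
3. Can it be done through a billboard?

Experience with pure differential privacy suggests a negative answer to the first question. Packing arguments [HT10] prevent a pure-DP algorithm from locating the scale of its data in an unbounded range, however much data it has.

**Our contributions** First, we answer the first question affirmatively for all convex instances with a null option (Theorems 3.3 and 3.4). Second, we show that the required supply grows as $\exp(\Theta(1/\sqrt\varepsilon))$, and we determine the best ratio below that level up to constants (Theorem 4.2 and Corollary 4.3). Last, we show that billboard algorithms fail at every scale of supply (Theorem 4.4). Table 1 compares these results with earlier ones.

Table 1: Guarantees for problem (1), with constant failure probability.

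| | privacy | utility bound | loss | supply |
|---|---|---|---|---|
| [HZ18] | $(\varepsilon,\delta)$ | known | $\alpha n\bar u$ | $\widetilde O(\sqrt m/(\alpha\varepsilon))$ |
| [HZ18] | pure | known | $\alpha n\bar u$ | $\widetilde O(m\sqrt n/(\alpha\varepsilon))$ |
| Theorem 3.4 | pure | none | $\alpha\,\mathrm{OPT}$ | $e^{O(1/\sqrt\varepsilon)}/\alpha+\widetilde O(m/(\alpha\varepsilon))$ |
| Corollary 4.3 | pure | none | $\mathrm{OPT}/4$ | $e^{\Omega(1/\sqrt\varepsilon)}$ is necessary |

**Our interpretation of algorithm performance** Without a unit of utility, an additive loss has no meaning, so we measure utility as a fraction of OPT. As in [HZ18], feasibility is required with probability $1-\beta$. The upper bound credits only feasible outputs. The lower bounds also credit infeasible outputs, and they hold for algorithms that are feasible only in expectation.

**Related work** JDP is due to [KPRU14]. The recent allocation algorithms of [JK26, YZMR26] also assume bounded scores or rewards. For ordinary differential privacy, threshold problems over infinite ordered domains are unsolvable [BNSV15, ALMM19]. Our reduction to rank-based algorithms is the Ramsey idea of [ALMM19], written with ultrafilters.

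Relaxed privacy models are known to escape that impossibility. Dwork and Feldman [DF18] answer a single threshold prediction under pure privacy, using a walk along the sorted data. Everlasting predictors [NNSY23, Ste24] answer many queries under a joint privacy notion with $\delta>0$. We need a pure guarantee for the joint law of all the answers, which to our knowledge has not been obtained before. Separations between billboard and joint privacy were proved for multitask learning in [ABS+24].

## 2 Preliminaries

Two laws are *$\varepsilon$-close* if the probabilities they give to each event differ by a factor of at most $e^\varepsilon$. For a vector or sequence $y$, we write $y_{-j}$ for the result of deleting its $j$-th entry.

**Definition 2.1** (DP and JDP, [DR14, KPRU14]). A mechanism $\mathcal M$ is $\varepsilon$-DP if $\mathcal M(\mathcal D)$ and $\mathcal M(\mathcal D')$ are $\varepsilon$-close whenever $\mathcal D,\mathcal D'$ differ in one agent's data. An allocation algorithm $\mathcal A$ is $\varepsilon$-JDP if $\mathcal A(\mathcal D)_{-i}$ and $\mathcal A(\mathcal D')_{-i}$ are $\varepsilon$-close whenever $\mathcal D,\mathcal D'$ differ only in $z_i$.

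**Definition 2.2** (Billboard algorithm, [HHR+14]). A billboard algorithm outputs $\boldsymbol x_i=f(z_i,\mathcal M(\mathcal D))$, where $\mathcal M$ is $\varepsilon$-DP and $f$ is a fixed, possibly randomized, function.

**Lemma 2.3** (Standard mechanisms, [DR14, MT07]).

1. If two vectors are at $\ell_1$ distance at most $d$, adding independent Laplace noise of scale $d/\varepsilon$ to each coordinate makes them $\varepsilon$-close.
2. Sample $q$ with density proportional to $\exp(-\varepsilon\,\mathrm{err}(q)/2)$ with respect to a fixed probability measure. Changing err by at most $1$ everywhere gives an $\varepsilon$-close law. If $\{\mathrm{err}\le1\}$ has base measure at least $p$, then $\mathrm{err}(q)\le1+\frac2\varepsilon\ln\frac1{p\beta}$ with probability at least $1-\beta$.

**Assumption 2.4** (Instances). Each $\mathcal X_i$ is compact and convex and contains $\mathbf 0$. The function $u_i:\mathcal X_i\to[0,\infty)$ is continuous and concave, and $\boldsymbol a_i:\mathcal X_i\to[0,1]^m$ is continuous and convex. Both vanish at $\mathbf 0$. The supply satisfies $1\le B\le n$.

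We call $v_i:=\max u_i$ the *value* of agent $i$. Note that $\mathrm{OPT}\ge\max_iv_i$. No upper or lower bound on the positive values is known. Throughout, $C$ and $O(\cdot)$ denote absolute constants.

## 3 The algorithm and analysis

We group the agents into wide bands of comparable value. The highest occupied band usually carries almost all of OPT. The difficulty is to serve that band without serving too many others, although it may contain a single agent.

Serving the top $R$ bands for a smoothly distributed random $R$ does not work for small $\varepsilon$. Inserting a new band between two others doubles the probability that the cut falls between them. We use the following lottery instead.

**Theorem 3.1** (Rank lottery). *Let $\varepsilon,\rho\in(0,1]$ and $\beta\in(0,1/2]$. There is a law $\mu$ on binary sequences with finitely many ones such that, for $y\sim\mu$:*

1. *the law of $y_{-j}$ is $\varepsilon$-close to $\mu$ for every $j$;*
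2. *$y_1=1$ with probability at least $\rho-\beta$;*
3. *$\sum_ry_r\le L:=(\varepsilon\beta)^{-C}\exp(C\sqrt{\rho/\varepsilon})$ with probability at least $1-\beta$.*

Exact invariance under deletions would force $y$ to be exchangeable [RN57], and hence identically zero. Theorem 3.1 shows that an arbitrarily small multiplicative slack destroys this rigidity.

Within a band the scale is known, and prices can be used.

**Lemma 3.2** (Pricing one band). *Let $V>0$, $\Gamma\ge1$, $\varepsilon\le1$ and $\alpha,\beta\le1/6$. Consider sets of at most $n$ agents with values in $[V,e^\Gamma V)$. There is a random signal whose law changes to an $\varepsilon$-close one when an agent is added or removed, and from which each agent computes her own allocation. If*
$$B\ge \frac{Cm}{\alpha\varepsilon}\ln\frac{nm\Gamma}{\alpha\beta},$$
*then with probability at least $1-\beta$ these allocations use at most $(1-\alpha)B$ of each resource and achieve at least $1-5\alpha$ times the optimum for this set of agents.*

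**Algorithm 1: Gated Rank Lottery allocation**

*Parameters.* Let $(\varepsilon_0,\alpha_0,\beta_0)=(\varepsilon/5,\alpha/6,\beta/6)$. Take $\mu,L$ from Theorem 3.1 for $(\varepsilon_0,\rho,\beta_0)$. Put $\Gamma=\ln(n/\alpha_0)/\beta_0$ and $h=\lceil(4/\varepsilon_0)\ln(2L/\beta_0)\rceil$.

1. Draw $\zeta$ uniformly from $[0,1)$. Put each agent with $v_i>0$ in band $\lfloor \ln(v_i)/\Gamma+\zeta\rfloor$.
2. Draw $y\sim\mu$. *Mark* the $r$-th highest occupied band, and its agents, if $y_r=1$.
3. List the marked agents by decreasing band. For each occupied band, let its *size* be its number of marked agents, and its *top count* be its number of agents among the first $3h$ on the list. Add independent Laplace noise of scale $4/\varepsilon_0$ to both.
4. *Open* a marked band if its noisy top count exceeds $h$ or its noisy size is at most $4h$.
5. Independently run Lemma 3.2 with $(\varepsilon_0,\alpha_0,\beta_0)$ in every occupied band. Agents in open bands receive the resulting allocations. All other agents receive $\mathbf 0$.

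**Theorem 3.3** (JDP guarantee). *Algorithm 1 is $\varepsilon$-JDP.*

### 3.1 Performance upper bounds

**Theorem 3.4** (Utility and feasibility guarantees). *Let $\varepsilon,\rho\in(0,1]$ and $\alpha,\beta\in(0,1/2]$. Suppose that*
$$B\ \ge\ \frac{\exp(C\sqrt{\rho/\varepsilon})}{\alpha(\varepsilon\beta)^{C}}+\frac{Cm}{\alpha\varepsilon}\ln\frac{nm}{\alpha\beta}.$$
*Then the output of Algorithm 1 is feasible with probability at least $1-\beta$. With probability at least $\rho-\beta$, it is feasible and has utility at least $(1-\alpha)\mathrm{OPT}$.*

Taking $\rho=1$ gives the guarantee in the abstract. The exponential term is additive and depends on neither $n$ nor $m$.

### 3.2 Constructing the lottery

Start with independent bits whose means decrease slowly with the rank, by about $\lambda$ standard deviations each time the rank doubles. On typical outcomes, a deletion changes the log-probability by $O(\lambda^2)$. On atypical outcomes the change can be of constant order, which pure privacy forbids.

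We therefore write this law as a tilt of an i.i.d. law and modify the tilt in two ways. Each term of the tilt is clipped. In addition, a *gate* switches off the tilt at earlier ranks once the later ranks look atypical. The gate stops the privacy loss from accumulating over the roughly $1/\lambda$ doublings.

**The profile** Let $\lambda$ be positive and at most a sufficiently small absolute constant. Put $k_0=\lceil\lambda^{-5}/\beta\rceil$. Given logits $\ell_r$, define
$$\theta_r=\frac{1}{1+e^{-\ell_r}},\qquad \sigma_r=\sqrt{\theta_r(1-\theta_r)},\qquad s_r=\sigma_r+8\lambda,\qquad \tau_r=\lambda s_rr .$$
Fix $\ell_1=\dots=\ell_{k_0}$ with $\theta_1>\lambda^2$. For $r\ge k_0$, set
$$\ell_{r+1}=\ell_r-\Delta_r,\qquad \Delta_r=\lambda^2/\tau_r.$$
Stop at the first $r=N$ with $\theta_{N+1}\le\lambda^2$, and keep the logits constant afterwards. We have $8\lambda^2r\le\tau_r\le\lambda r$, so $\lambda/r\le\Delta_r\le1/(8r)$ and $N$ is finite.

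Write $I=\{k_0,\dots,N\}$, $\pi_r=\mathrm{Bernoulli}(\theta_r)$ and $\pi=\pi_{N+1}$.

**Lemma 3.5** (Profile estimates). *For $1\le t\le r$:*

- *(a) $s_t/s_r$ and $s_r/s_t$ are at most $2(r/t)^{1/16}$, and $\tau_r/\tau_{r+1}=1+O(1/r)$.*
- *(b) $\theta_t-\theta_{r+1}\le C\lambda s_r(r/t)^{1/16}$, and $\sum_{u\le r}(\theta_u-\theta_{r+1})\le C\tau_r$.*
- *(c) $\ln(N/k_0)\le 7\sqrt{\theta_1}/\lambda+8(\ell_1+2\ln(1/\lambda)+1)$.*
- *(d) If $r\in I$, there is $\tilde\theta_r\in[\theta_{r+1},\theta_r]$ with $\ln\frac{\pi_r(b)}{\pi_{r+1}(b)}=\Delta_r(b-\tilde\theta_r)$ for $b\in\{0,1\}$.*

**The gated tilt** Fix two $C^2$ functions.

- The clip $g$ is odd and nondecreasing, equals $x$ on $[-1,1]$, is constant on $[2,\infty)$, and satisfies $|g(x)|\le\min\{|x|,2\}$.
- The gate $\chi:\mathbb R\to[0,1]$ equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$.

For a binary sequence $y$ and $r\in I$, put
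$$S_r=\sum_{t\le r}(y_t-\theta_t),\qquad \xi_r=\frac{S_r}{\tau_r},\qquad w_r=g(\xi_r),$$
$$U_r=\sum_{t=r}^Nt^{-1/4}w_t^2,\qquad D_r=r^{-3/4}U_r,\qquad H(y)=\lambda^2\sum_{r\in I}\chi(D_r)\,(w_r+A).$$
Here $A\ge2$ is an absolute constant fixed by Lemma 3.7. Let $Q$ be the law with density $e^{H}/Z$ with respect to i.i.d. $\pi$ bits, where $Z$ is the normalizing constant.

Let $k(y)$ be the least $k\in I$ with $D_k\le1/2$. It exists because $D_N\le4/N$. Since $U_r$ is nonincreasing, for $r\in I$ we have
$$D_r\le\tfrac12\ \text{ if } r\ge k(y),\qquad D_r\ge\tfrac12\,15^{3/4}>3\ \text{ if } r\le k(y)/16.\tag{2}$$
Thus the gate is partly open on only a bounded number of doublings.

Write $y^{j,b}$ for $y$ with the bit $b$ inserted at position $j$. The constants in the next two lemmas do not depend on $\ell_1$, $\lambda$ or $\beta$.

**Lemma 3.6** (Insertion). *For every $y$ and $j$,*
$$\sum_{b\in\{0,1\}}\pi(b)\,e^{H(y^{j,b})}=e^{H(y)+O(\lambda^2)}.$$
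*For $j=1$, the ratio of the term $b=1$ to the term $b=0$ is at least $\exp(\ell_{k(y)}-C_1)$, for an absolute constant $C_1\ge0$.*

**Lemma 3.7** (The gate stays open). *If $A$ is a large enough absolute constant, then $Q(k(y)\ge32k_0)\le\lambda\beta$.*

Theorem 3.1 follows by taking $\lambda$ proportional to $\sqrt\varepsilon$ and cutting off the low-density tail at a random place.

## 4 The lower bound

The hard instances have one resource and *unit requests*: $\mathcal X_i=[0,1]$, $a_i(x)=x$ and $u_i(x)=v_ix$. Call an algorithm *$(\rho,\beta)$-good* if, on every such instance, $\mathbb E\,\mathsf F\ge\rho\,\mathrm{OPT}$ and the output is feasible with probability at least $1-\beta$. For $\beta=0$ we also admit algorithms that are feasible only in expectation.

**Lemma 4.1** (Reduction to ranks). *If an $\varepsilon$-JDP algorithm is $(\rho,\beta)$-good, there is a random vector $y\in[0,1]^n$ such that:*

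1. *$\mathbb E\,y_1\ge\rho$;*
2. *$\sum_{r\le k}\mathbb E\,y_r\le B+\beta k$ for all $k\le n$;*
3. *$\mathbb E f(y_{-i})\le e^\varepsilon\,\mathbb E f(y_{-j})$ for all $i,j$ and all continuous $f\ge0$.*

**Theorem 4.2** (Minimax lower bound). *If an $\varepsilon$-JDP algorithm is $(\rho,\beta)$-good, then for every integer $1\le k\le n$,*
$$\sqrt{7\rho/8}\ \le\ \sqrt{\beta+B/k}+(3+\log_2k)\sqrt{\varepsilon/2}.$$

**Corollary 4.3** (Matching bounds). *Let $\varepsilon\le1/4$.*

1. *Consider producing, with probability $3/4$, a feasible allocation of utility at least $\frac34\mathrm{OPT}$ under $\varepsilon$-JDP. Supply $B\ge\exp(C/\sqrt\varepsilon)+\frac{Cm}{\varepsilon}\ln(2nm)$ suffices. If $n\ge8B$, then $B\ge2^{1/(8\sqrt\varepsilon)}/72$ is necessary.*
2. *Suppose $\varepsilon^{-C}+\frac{Cm}{\varepsilon}\ln\frac{nm}{\varepsilon}\le B\le\varepsilon n$. Among $\varepsilon$-JDP algorithms that are feasible with probability at least $1-\varepsilon$, the best worst-case ratio $\mathbb E\,\mathsf F/\mathrm{OPT}$ is*
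$$\Theta\big(\min\{1,\ \varepsilon\ln^2B\}\big).$$

Splitting the supply equally achieves the ratio $B/n$. Billboards do little better.

**Theorem 4.4** (Billboard lower bound). *A $(\rho,\beta)$-good billboard algorithm satisfies $\rho\le e^{2\varepsilon}(\beta+B/n)$.*

## 5 Discussion and conclusion

**Limitation of our work.** The results are information-theoretic. The lottery can be sampled by enumerating $2^N$ strings, where $N$ is independent of $n$ and $m$, but we give no efficient sampler. The lower bounds concern pure privacy and use extremely widely spread values. When the values lie in a known range $[V,RV)$, Lemma 3.2 pays only for $\ln\ln R$. We also require a null option, so the compulsory requests of [CC24] are not covered.

Under pure privacy, a utility bound is essential for billboard algorithms but can be dropped for general JDP algorithms, at a supply cost of $\exp(\Theta(1/\sqrt\varepsilon))$. The leading constant in this exponent remains open.

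## A Proofs for Section 3

### A.1 Proof of Lemma 3.5

As a function of the logit, $\ln\sigma$ is $\frac12$-Lipschitz, and so is $\ln(\sigma+8\lambda)$. Hence $|\ln(s_{u+1}/s_u)|\le1/(16u)$ for all $u$, which gives (a).

Since $d\theta/d\ell=\sigma^2$, for $u\in I$ we have $\theta_u-\theta_{u+1}\le2\sigma_u^2\Delta_u\le2\lambda s_u/u$. Outside $I$ the difference is zero. Summing over $t\le u\le r$ and using (a) gives the first part of (b). Summing that bound over $t$ gives the second.

For (c), the identity $1/r=s_r\Delta_r/\lambda$ gives
$$\ln(N/k_0)\le\sum_{r\in I}\frac1r=\frac1\lambda\sum_{r\in I}\sigma_r\Delta_r+8(\ell_1-\ell_{N+1}).$$
The last sum is at most $2\int_{-\infty}^{\ell_1}\sigma\,d\ell=4\arcsin\sqrt{\theta_1}\le7\sqrt{\theta_1}$. Also $\ell_{N+1}\ge\ell_N-1\ge2\ln\lambda-1$, because $\theta_N>\lambda^2$.

Part (d) is the mean value theorem for $\ln(1+e^\ell)$, since $\ln\pi_r(b)=b\ell_r-\ln(1+e^{\ell_r})$. ∎

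### A.2 Proof of Lemma 3.6

An insertion at $j>N$ does not change $H$. An insertion at $j<k_0$ has the same effect on $H$ as one at $k_0$. So assume $j\in I$, and put $k=k(y)$ and $J=\max\{j,k\}$. Hats denote quantities computed from $y^{j,b}$, regarded as functions of $b$.

We will show that the inserted bit behaves like a sample from $\pi_J$.

**Step 1: A norm for the errors.** For $f:\{0,1\}\to\mathbb R$, define
$$\|f\|=|\mathbb E_{\pi_J}f|+\lambda s_J\,|f(1)-f(0)|.$$
Since $8\lambda^2\le\lambda s_J\le1$, we have $\|f\|\le3\max|f|$ and $\max|f|\le\|f\|/(8\lambda^2)$. These inequalities, Taylor's theorem and $k_0\ge\lambda^{-4}$ give
$$\|f_1f_2\|\le k_0\|f_1\|\|f_2\|,\qquad \|\chi(x+f)-\chi(x)\|\le C\big(\|f\|+k_0\|f\|^2\big).\tag{3}$$

The definitions of $g$ and $\chi$ imply, for all $x$ and all $c\in[1/2,2]$,
$$|g'(x)-1|\le Cg(x)^2,\quad |g(cx)-g(x)|\le C|c-1||g(x)|,\quad|\chi(cx)-\chi(x)|\le C|c-1|.\tag{4}$$

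**Step 2: Pair the terms.** For $k_0\le r<N$, let $r^+=r$ if $r<j$, and $r^+=r+1$ otherwise. Pair term $r$ of $H(y)$ with term $r^+$ of $H(y^{j,b})$. This leaves term $N$ of the former and term $j$ of the latter, and each of these is $O(\lambda^2)$.

For $r<j$ we have $\hat w_{r^+}=w_r$. For $r\ge j$, put $\eta_r=(b-\theta_{r+1})/\tau_r$. Then $\hat\xi_{r+1}=(\tau_r/\tau_{r+1})(\xi_r+\eta_r)$. By (4), Taylor's theorem and $1/(r\tau_r)\le\tau_r^{-2}\le k_0/r^2$,
$$\hat w_{r+1}-w_r=g'(\xi_r)\,\eta_r+O\Big(\frac{|w_r|}r+\frac{k_0}{r^2}\Big),\tag{5}$$
uniformly in $b$.

By Lemma 3.5(a) and (b), for $r\ge J/16$,
$$\|\eta_r\|=\frac{|\theta_J-\theta_{r+1}|+\lambda s_J}{\tau_r}\le\frac Cr\Big(\frac rJ\Big)^{1/16}.\tag{6}$$
By (5) and (3), the same bound holds for $\|\hat w_{r^+}-w_r\|$ and for $\|\hat w_{r^+}^2-w_r^2\|$ when $r\ge J/16$.

Finally,
$$\hat U_{r^+}-U_r=\sum_{t=\max\{r,j\}}^{N-1}\Big(\frac{\hat w_{t+1}^2}{(t+1)^{1/4}}-\frac{w_t^2}{t^{1/4}}\Big)+\mathbb 1\{r<j\}\frac{\hat w_j^2}{j^{1/4}}-\frac{w_N^2}{N^{1/4}}.\tag{7}$$

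**Step 3: The gate moves only near $k$.** By (5), $|\hat w_{t+1}-w_t|\le C/(\lambda^2t)$ for $t\ge j$. So (7) gives
$$r^{-3/4}|\hat U_{r^+}-U_r|\le \frac{C}{\lambda^2k_0}\le\frac12 .$$
Together with (2), this shows that both paired gates equal $0$ when $r\le k/16$, and that both equal $1$ when $r\ge k$.

**Step 4: Ranks $k/16<r<k$.** Here every index that contributes to (7) is at least $J/16$. Hence
$$\|\hat U_{r^+}-U_r\|\le CJ^{-1/4}+C\sum_{t\ge J/16}t^{-5/4}(t/J)^{1/16}\le CJ^{-1/4}.$$
Thus $r^{-3/4}\|\hat U_{r^+}-U_r\|\le C/k$. By (4), replacing $(r^+)^{-3/4}$ with $r^{-3/4}$ inside $\chi$ costs $O(1/k)$. By (3) we obtain $\|\chi(\hat D_{r^+})-\chi(D_r)\|\le C/k$.

We also have $\|\hat w_{r^+}-w_r\|\le C/k$. Indeed, either $r<j$ and the difference vanishes, or $J=k$ and the bound following (6) applies. By (3), each pair of terms differs by $O(\lambda^2/k)$ in norm. There are at most $k$ such pairs, so they contribute $O(\lambda^2)$ in total.

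**Step 5: Ranks $r\ge k$.** Only the pairs with $r\ge J$ differ. By (4), (5) and (6),
$$\sum_{r=J}^{N-1}\|\hat w_{r+1}-w_r-\eta_r\|\le C\sum_{r=J}^{N}\Big(\frac{w_r^2}r\Big(\frac rJ\Big)^{1/16}+\frac{|w_r|}r+\frac{k_0}{r^2}\Big).$$
Recall that $D_J=\sum_{r=J}^N(r/J)^{3/4}w_r^2/r\le1/2$. This bounds the first sum. By Cauchy–Schwarz, the second is at most $\big(D_J\sum_{r\ge J}(J/r)^{3/4}/r\big)^{1/2}=O(1)$. The third is at most $2$.

**Step 6: Combine the estimates.** We have $\lambda^2\eta_r=\Delta_r(b-\theta_{r+1})$. Moreover $\theta_r-\theta_{r+1}\le\Delta_r$, and $\Delta_N+\sum_{r\in I}\Delta_r^2=O(1/k_0)$. So Lemma 3.5(d) telescopes to
$$\lambda^2\sum_{r=J}^{N-1}\eta_r=\ln\frac{\pi_J(b)}{\pi(b)}+O(1/k_0).$$
Steps 2–5 therefore give
$$\pi(b)\,e^{H(y^{j,b})-H(y)}=\pi_J(b)\,e^{f(b)}\qquad\text{with }\|f\|\le C\lambda^2 .$$

In particular, $|f(1)-f(0)|\le C\lambda/s_J\le C$. Under $\pi_J$, the function $f$ is bounded, has mean $O(\lambda^2)$, and has variance at most $\sigma_J^2(C\lambda/s_J)^2=O(\lambda^2)$. Hence $\mathbb E_{\pi_J}e^f=e^{O(\lambda^2)}$, which is the first claim.

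For an insertion at position $1$ we have $J=k$. The ratio of the two terms is then $\exp(\ell_k+f(1)-f(0))$, which gives the second claim. ∎

### A.3 Proof of Lemma 3.7

The constants in this proof do not depend on $A$.

Let $P_k$ be the product law with means $\theta_{\max\{t,k\}}$, $t\ge1$. Thus $P_{N+1}$ is the i.i.d. base law. Lemma 3.5(d) and (b) give
$$\ln\frac{dP_k}{dP_{N+1}}=\sum_{r=k}^N(\lambda^2\xi_r+\kappa_r),\qquad \kappa_r:=\Delta_r\sum_{t\le r}(\theta_t-\tilde\theta_r)\in[0,C\lambda^2].\tag{8}$$

**Step 1: The normalizer.** Under $P_{k_0}$, each $S_r$ is a centered sum of $r$ independent bits. So $\mathbb E\,w_r^2\le\mathbb E\,\xi_r^2\le1/(\lambda^4r)$, and
$$\mathbb E\,D_{k_0}\le \frac C{\lambda^4k_0}\le C\lambda.$$
Hoeffding's inequality gives
$$P_{k_0}\big(\max_{r\in I}|\xi_r|>1\big)\le\sum_{r\ge k_0}2e^{-128\lambda^4r}\le C\lambda.$$
Hence, with probability at least $1/2$, no term is clipped and every gate equals $1$. On that event $H=\lambda^2\sum_{r\in I}(\xi_r+A)$. By (8),
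$$Z\ge\tfrac12\exp\Big(A\lambda^2|I|-\sum_{r\in I}\kappa_r\Big).\tag{9}$$

**Step 2: Closing the gate loses weight.** Suppose $k(y)=k\ge32k_0$. By (2), at least $k/32$ gates are zero. Since $|g(x)-x|\le|x|g(x)^2$,
$$H\le A\lambda^2\Big(|I|-\frac k{32}\Big)+2\lambda^2k+\lambda^2\sum_{r=k}^N\xi_r+\lambda^2\sum_{r=k}^N|\xi_r|w_r^2 .$$
Using $U_k\le k^{3/4}$ and Lemma 3.5(a), the last term is at most
$$\lambda^2U_k\max_{k\le r\le N}r^{1/4}|\xi_r|\ \le\ X:=\frac{2\lambda}{s_k}\max_{k\le r\le N}\Big(\frac kr\Big)^{11/16}|S_r|.$$
Combining this with (8) and (9) yields
$$Q(k(y)=k)\le2\exp\big((C-A/32)\lambda^2k\big)\;\mathbb E_{P_k}e^{X}.\tag{10}$$

**Step 3: The clipping correction.** Under $P_k$, the variables $e_t=y_t-\theta_{\max\{t,k\}}$ are independent and centered. For $r\ge k$, Lemma 3.5(b) shows that $S_r$ differs from $\sum_{t\le r}e_t$ by at most $C\tau_k$.

Put $c_t=\min\{1,(k/t)^{11/16}\}$ and $M_r=\sum_{t\le r}c_te_t$. Summation by parts gives $c_r|\sum_{t\le r}e_t|\le2\max_{t\le r}|M_t|$. Thus
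$$X\le C\lambda^2k+\gamma\max_{r\le N}|M_r|,\qquad\gamma:=4\lambda/s_k\le1/2.$$
By Lemma 3.5(a),
$$\operatorname{Var}M_N\le ks_k^2+4s_k^2\sum_{t>k}(k/t)^{5/4}\le Cks_k^2.$$
Since $e^x\le1+x+x^2$ on $[-1,1]$, we get $\mathbb E\,e^{\pm\gamma M_N}\le e^{C\lambda^2k}$. Doob's $L^2$ inequality for the submartingales $e^{\pm\gamma M_r/2}$ then gives $\mathbb E_{P_k}e^X\le8e^{C\lambda^2k}$.

For $A$ large enough, (10) is therefore at most $16e^{-\lambda^2k}$. Summing over $k\ge32k_0$ gives at most
$$32\lambda^{-2}e^{-32\lambda^2k_0}\le\frac1{\lambda^4k_0}\le\lambda\beta.\qquad∎$$

### A.4 Proof of Theorem 3.1

Take $\lambda=c\sqrt\varepsilon$ for a small absolute constant $c$. Set
$$\rho'=\min\{\max\{\rho,\lambda^2\},\,1-\beta/2\},\qquad \ell_1=\ln\frac{\rho'}{1-\rho'}+C_1+1.$$
Then $\lambda^2<\theta_1\le C\rho'$. Lemma 3.5(c) gives $N\le(\varepsilon\beta)^{-C}\exp(C\sqrt{\rho/\varepsilon})$.

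**Step 1: Properties of $Q$.** Under $Q$, the sequence $y_{-j}$ has density $y\mapsto\sum_b\pi(b)e^{H(y^{j,b})}/Z$ with respect to the i.i.d. law. By Lemma 3.6, it is $O(\lambda^2)$-close to $Q$.

By Lemma 3.7, it follows that $k(y_{-1})<32k_0$ with probability at least $1-2\lambda\beta$. For such $k$ we have $\ell_k\ge\ell_1-1$, because $\Delta_r\le1/(8r)$. The second claim of Lemma 3.6 then makes the conditional probability of $y_1=1$ at least $\rho'$. Hence $Q(y_1=1)\ge\rho'-2\lambda\beta$.

**Step 2: Truncation.** For $R\ge0$, let $\mu_R$ be the law of $(y_1,\dots,y_R,0,0,\dots)$ under $Q$. Define
$$R_0=\lceil3N/\lambda^2\rceil,\qquad\nu(R)\propto e^{-3\lambda^2|R-R_0|},\qquad\mu=\sum_{R\ge0}\nu(R)\mu_R.$$
We have $1\le R\le2R_0$ except with probability at most $2e^{-9N}\le\beta/4$. This proves claims 2 and 3.

**Step 3: No single cut is identifiable.** We have $0\le H\le N$ and $\pi(0)\ge e^{-2\lambda^2}$. So for $R'\ge R$, pointwise,
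$$\mu_{R'}\ge e^{-N}e^{-2\lambda^2(R'-R)}\mu_R .$$
The factor $e^{-N}$ can be dropped if $R\ge N$, since $H$ depends only on the first $N$ bits.

If $R\ge N$, summing over $R'\ge R$ gives $\mu\ge\sum_{t\ge0}e^{-5\lambda^2t}\nu(R)\mu_R$. If $R<N$, the single term $R'=R_0$ gives $\mu\ge e^N\nu(R)\mu_R$. In both cases,
$$\nu(R)\mu_R\le5\lambda^2\mu.\tag{11}$$

**Step 4: Deletion.** Deleting entry $j$ leaves $\mu_R$ unchanged when $R<j$. When $R\ge j$, it produces a law that is $O(\lambda^2)$-close to $\mu_{R-1}$, by Step 1. Consecutive weights $\nu(R)$ are within a factor $e^{3\lambda^2}$. So, up to a pointwise factor $e^{O(\lambda^2)}$, the law after deletion equals
$$\sum_{R\le j-1}\nu(R)\mu_R+\sum_{R\ge j-1}\nu(R)\mu_R=\mu+\nu(j-1)\mu_{j-1}.$$
By (11), this is within a factor $1+5\lambda^2$ of $\mu$. Claim 1 follows when $c$ is small enough. ∎

### A.5 Proof of Lemma 3.2

Let $\boldsymbol x_i(\boldsymbol p)$ be a measurable choice of maximizer of $u_i-\langle\boldsymbol p,\boldsymbol a_i\rangle$, depending only on $z_i$ and $\boldsymbol p$. We use log-prices $q$ in the box $[q_-,q_+]^m$, where
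$$e^{q_-}=\frac{\alpha V}{3mn},\qquad e^{q_+}=2ne^\Gamma V.$$
For $\omega$ uniform on $[0,\alpha]^m$, with exponentials taken coordinatewise, define
$$\bar{\boldsymbol x}_i(q)=\mathbb E_\omega\,\boldsymbol x_i(e^{q+\omega}),\qquad d(q)=\sum_i\mathbb E_\omega\,\boldsymbol a_i\big(\boldsymbol x_i(e^{q+\omega})\big).$$
Comparing the two shifted cubes in total variation gives $\|d(q)-d(q')\|_\infty\le n\|q-q'\|_1/\alpha$.

**An equilibrium exists.** Let $B'=(1-2\alpha)B$. A best response never costs more than $v_i$, so $q_j=q_+$ implies $d_j(q)\le1/2<B'$. Apply Brouwer's theorem to the map that sends $q$ to the projection of $q+d(q)-B'\mathbf 1$ onto the box. A fixed point $q^*$ satisfies $d_j(q^*)\le B'$ for all $j$, with equality whenever $q_j^*>q_-$.

**The signal.** Apply Lemma 2.3(2) with the uniform measure on the box and
$$\mathrm{err}(q)=\max\Big\{0,\ \max_j(d_j(q)-B'),\ \max_{j:\,q_j>q_-+1}(B'-d_j(q))\Big\}.$$
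Adding or removing an agent changes err by at most $1$, which gives privacy.

Every point of the box within $\ell_\infty$ distance $\alpha/(nm)$ of $q^*$ has $\mathrm{err}\le1$. These points have volume at least $(\alpha/(nm))^m$, and the box has side $\Gamma+\ln(6mn^2/\alpha)$. By the assumption on $B$, we have $\mathrm{err}(q)\le\alpha B$ with probability at least $1-\beta$.

**The allocation.** Agent $i$ takes $\bar{\boldsymbol x}_i(q)$. On the event above, convexity bounds the total consumption by $d(q)\le(1-\alpha)B\mathbf 1$.

Let $\boldsymbol x^*$ be optimal for this set of agents, which we may assume nonempty. Compare each best response with $(1-4\alpha)\boldsymbol x_i^*$, average over $\omega$ and sum over $i$. Concavity of $u_i$ and convexity of $\boldsymbol a_i$ give
$$\mathsf F(\bar{\boldsymbol x})\ge(1-4\alpha)\mathsf F(\boldsymbol x^*)+\sum_je^{q_j}\big(d_j(q)-e^\alpha(1-4\alpha)B\big).$$
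Since $e^\alpha(1-4\alpha)\le1-3\alpha$, the summands with $q_j>q_-+1$ are nonnegative. The others total at least $-mBe^{q_-+1}\ge-\alpha V\ge-\alpha\mathsf F(\boldsymbol x^*)$. ∎

### A.6 Proof of Theorem 3.3

Fix $\zeta$ and an agent $i$. Let $\Sigma$ be the set of bands occupied by the other agents. Their allocations are determined by their own data and by the marks, noisy counts and price signals of the bands in $\Sigma$.

*Marks.* These are the first $|\Sigma|$ entries of $y$, or of $y_{-j}$ if agent $i$ is alone in the $j$-th highest band. By Theorem 3.1, their laws under any two choices of $z_i$ are $2\varepsilon_0$-close.

*Counts.* Condition on these marks. Between any two possibilities for the band and mark of agent $i$, the sizes change by at most $2$ in $\ell_1$. So do the top counts, because both lists start with the same first $3h-1$ other marked agents (or all of them, if there are fewer) and at most one further agent. Thus the conditional laws of the noisy counts are $\varepsilon_0$-close, and this remains true after averaging over the mark of $i$.

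*Signals.* These are independent of the marks and counts. Under either choice of $z_i$, their joint law is $\varepsilon_0$-close to the law with $i$ absent.

The total privacy loss is at most $5\varepsilon_0=\varepsilon$. ∎

### A.7 Proof of Theorem 3.4

The assumption on $B$ implies the hypothesis of Lemma 3.2 and the inequality $5hL\le\alpha_0B$. With probability at least $1-2\beta_0$, at most $L$ bands are marked and all their noise variables are at most $h$ in absolute value. Assume this event.

*Feasibility.* An open band has size at most $5h$ or a positive top count. Among the bands with a positive top count, all but the lowest have size at most $3h$. So at most one open band has size above $5h$, and the other open bands together consume at most $5hL\le\alpha_0B$ of each resource.

Given $\zeta$, the price signals are independent of which band is the exception. That band therefore consumes at most $(1-\alpha_0)B$, except with probability $\beta_0$.

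*Utility.* Suppose $y_1=1$. If the highest band has size at least $3h$, its noisy top count is at least $2h$. Otherwise its noisy size is at most $4h$. In either case it is open.

Let $v=\max_iv_i$, which we may assume positive. A band boundary falls in $(\alpha_0v/n,v]$ with probability at most $\ln(n/\alpha_0)/\Gamma=\beta_0$. If none does, the agents outside the highest band have total value at most $\alpha_0v\le\alpha_0\mathrm{OPT}$. Except with a further probability $\beta_0$, Lemma 3.2 then gives utility at least
$$(1-5\alpha_0)(1-\alpha_0)\mathrm{OPT}\ge(1-\alpha)\mathrm{OPT}.$$
Since $y_1=1$ with probability at least $\rho-\beta_0$, all these events hold together with probability at least $\rho-6\beta_0=\rho-\beta$. ∎

## B Proofs for Section 4

### B.1 Proof of Lemma 4.1

Permute the agents uniformly at random before running the algorithm, and undo the permutation afterwards. This preserves privacy and goodness. For positive integer values $v_1>\dots>v_n$, let $y^v$ be the resulting allocation, listed by rank.

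Fix a nonprincipal ultrafilter $\mathcal U$ on $\mathbb N$. For a bounded function $\varphi$ of decreasing tuples, write
$$\operatorname{Lim}\varphi=\lim_{v_n\to\mathcal U}\cdots\lim_{v_1\to\mathcal U}\varphi(v_1,\dots,v_n),$$
where the limit in $v_1$ is taken first. We use the same notation for tuples of other lengths. This operation is linear and monotone, and it is unaffected by extra variables on which $\varphi$ does not depend. By the Riesz representation theorem, there is a random $y\in[0,1]^n$ with $\mathbb Ef(y)=\operatorname{Lim}\mathbb Ef(y^v)$ for all continuous $f$.

Goodness gives $\rho v_1\le v_1\mathbb E\,y^v_1+nv_2$ and $\sum_{r\le k}\mathbb E\,y_r^v\le B+\beta k$. Claims 1 and 2 follow in the limit.

For claim 3, let $i<j$ and take $n+1$ decreasing values. The dataset omitting the $(j+1)$-st value and the dataset omitting the $i$-th value differ in one agent. That agent has rank $i$ in the first dataset and rank $j$ in the second, and the other agents keep their order. Apply JDP in both directions and take $\operatorname{Lim}$ over the $n+1$ values. ∎

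### B.2 Proof of Theorem 4.2

Take $y$ from Lemma 4.1 and put $T(k)=\sum_{r\le k}\mathbb E\,y_r$.

**Step 1: A binary search inequality.** Fix $u>0$ and let $f_\pm(x)=\exp(\pm ux-u^2x/2)$. Since $\cosh(ux)\le e^{u^2x^2/2}$, we have $f_++f_-\le2$ on $[0,1]$. For $0\le a\le j\le n$, define
$$\Phi_j(a)=\mathbb E\Big[\prod_{r\le a}f_+(y_r)\prod_{a<r\le j}f_-(y_r)\Big].$$

Let $j<n$. The products defining $\Phi_{j+1}(a+1)$ and $\Phi_{j+1}(a)$ differ only at position $a+1$. Their average is therefore at most the product defining $\Phi_j(a)$, evaluated at $y_{-(a+1)}$. Claim 3 of Lemma 4.1 moves the deleted position to $n$, so
$$\tfrac12\Phi_{j+1}(a+1)+\tfrac12\Phi_{j+1}(a)\le e^\varepsilon\,\Phi_j(a).$$
By induction, $\mathbb E\,\Phi_j(K)\le e^{\varepsilon j}$ for $K\sim\mathrm{Bin}(j,1/2)$ and every $j\le n$. Jensen's inequality gives
$$u\big(2\mathbb E\,T(K)-T(j)\big)-\tfrac{u^2}2T(j)\le\varepsilon j.$$
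Optimizing over $u$, we obtain
$$2\,\mathbb E\,T(K)\le T(j)+\sqrt{2\varepsilon j\,T(j)}.\tag{12}$$

**Step 2: Repeated halving.** Let $K_0=k$ and $K_{i+1}\sim\mathrm{Bin}(K_i,1/2)$. Put $p_i=\mathbb E\,T(K_i)/\mathbb E K_i$. By (12) and Cauchy–Schwarz, $p_{i+1}\le p_i+\sqrt{2\varepsilon p_i}$. Hence
$$\sqrt{p_{i+1}}\le\sqrt{p_i}+\sqrt{\varepsilon/2}.\tag{13}$$

We have $p_0\le\beta+B/k$. Take $d=\lceil\log_2k\rceil+2$. Then $K_d$ is binomial with mean $t\le1/4$, so
$$p_d\ge\frac{\rho\Pr[K_d\ge1]}{t}\ge\rho\,\frac{1-e^{-t}}t\ge\frac{7\rho}8.$$
Summing (13) over $i<d$ completes the proof. ∎

### B.3 Proof of Corollary 4.3

The lower bounds apply for every $m$, since the agents may use only one resource.

For part 1, sufficiency is Theorem 3.4 with $\rho=1$ and $\alpha=\beta=1/4$. Conversely, an algorithm with the stated guarantee is $(9/16,1/4)$-good. Theorem 4.2 with $k=\lceil8B\rceil\le9B$ gives
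$$3+\log_2(9B)\ge\sqrt{2/\varepsilon}\,\big(\sqrt{63/128}-\sqrt{3/8}\big)\ge\frac1{8\sqrt\varepsilon}.$$

For part 2, Theorem 4.2 with $\beta=\varepsilon$ and $k=\lceil B/\varepsilon\rceil$ bounds the ratio by $O(\varepsilon\ln^2B)$. For achievability, use Theorem 3.4 with $\alpha=1/2$, $\beta=\varepsilon$ and $\rho=\min\{1,c\,\varepsilon\ln^2B\}$. If $c$ is small, the exponential factor in that theorem is at most $\sqrt B$. If the constant in the corollary is large, the supply condition holds and $\rho\ge2\varepsilon$. The ratio is then at least $(\rho-\varepsilon)/2\ge\rho/4$. ∎

### B.4 Proof of Theorem 4.4

Symmetrize as in B.1, which preserves the billboard form. Let $\nu$ be the law of the signal when all values are zero. By pure DP, the signal on any dataset $\mathcal D$ has a density $\phi_{\mathcal D}\le e^{\varepsilon n}$ with respect to $\nu$.

Let $\psi_v$ be the expected allocation of an agent of value $v$, as a function of the signal. Both families are bounded in $L^2(\nu)$, so they have weak limits along $\mathcal U$. Let $\psi$ be the weak limit of $\psi_v$.

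Let $\mathcal D_r$ be the dataset $(v_1,\dots,v_n)$ with $v_r$ replaced by $0$. Privacy of the signal puts $\mathbb E\,y_r^v$ within a factor $e^\varepsilon$ of $\langle\phi_{\mathcal D_r},\psi_{v_r}\rangle$.

Now take $\operatorname{Lim}$. The limits in $v_1,\dots,v_{r-1}$ replace $\phi_{\mathcal D_r}$ by a weak limit that does not depend on $v_r$. The limit in $v_r$ then replaces $\psi_{v_r}$ by $\psi$. Hence
$$\operatorname{Lim}\langle\phi_{\mathcal D_r},\psi_{v_r}\rangle=\operatorname{Lim}\langle\phi_{\mathcal D_r},\psi\rangle .$$
By symmetry, the right side is the same for every $r$, since it is the limit over $n-1$ decreasing values together with one zero. So $\mathbb E\,y_1\le e^{2\varepsilon}\,\mathbb E\,y_r$ for all $r$. Averaging over $r$ and applying Lemma 4.1 gives $\rho\le e^{2\varepsilon}(\beta+B/n)$. ∎
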